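# Externally Valid Limit Curves When the Selection Odds Are Known Only up to a Monotone Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A limit curve uses a randomized trial to bound the loss that a policy will incur in a target population. Ek and Zachariah (2023) assume that the true selection odds lie within a factor $\Gamma$ of a fitted model. We show that it suffices for them to lie within a factor $\Gamma$ of an *unknown nondecreasing function* of the model. We match $n$ target individuals, whose losses are unobserved, to trial participants ranked above them. At every sample size, the resulting limits jointly dominate the order statistics of $n$ independent target losses.

We then prove lower bounds for deterministic policies in uniformly randomized $K$-arm trials. For $\Gamma=1$ and continuously distributed fitted odds, no method with the same order-statistic guarantee is informative where matching is not. When the model is exact and the density ratio has supremum $B$, a trial of size $m$ can asymptotically stand in for $m/(K\Gamma^2B)$ target losses. Matching attains this threshold. No method exceeds it, even one that knows both covariate distributions and need only be valid under the original assumption, with its normalizing constant unknown. In the same setting, and with a suitable $n$, the smallest miscoverage level at which matching is informative is optimal up to a universal factor among all methods with marginal coverage.

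## 1 Introduction

Randomization removes confounding among the individuals who enter a trial. A policy, however, is deployed on a population that may look quite different. When adverse outcomes matter, one wants a bound on the loss of a future individual from that population, and the bound should hold at the sample size of the trial.

Ek and Zachariah (2023) formalize this goal through *limit curves*, which give a loss limit for each miscoverage level $\alpha$. They reweight the trial by fitted selection odds, and a single parameter $\Gamma$ pays for every discrepancy between the fitted and true odds. A model that orders individuals perfectly but is overconfident is thus penalized like one that misses a hidden selection factor. With Gaussian covariates, any error in a logistic slope already makes $\Gamma$ infinite. How much of the model does a finite-sample certificate need?

We show that it needs only the ordering. We construct limit curves by thinning the trial and matching in one direction along that ordering. These curves

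- are valid in finite samples whenever the true odds are within a factor $\Gamma$ of some nondecreasing function of the fitted odds (Theorem 4.1),
- have a miscoverage gap of order $1/m$ when $\Gamma=1$, the density ratio is bounded, the loss is continuous and $n$ is a suitable fraction of $m$ (Theorem 4.2),
- and, for deterministic policies in uniformly randomized trials, meet lower bounds on informativeness. One bound holds data set by data set when $\Gamma=1$ and the fitted odds have no atoms (Theorem 4.3). Two more hold for any $\Gamma$ when the model is exact, and apply even to methods that rely on calibration (Theorem 4.4).

The main tool is an inequality which says that the participants selected by greedy one-sided matching can be completed to an exactly i.i.d. target sample.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives the method and the lower bounds, and Section 5 gives examples. Sections 6 and 7 discuss the results and their limits. The proofs are in the supplementary material.

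## 2 Problem Formulation

An individual has covariates $X$, unmeasured factors $U$, an action $A\in\{1,\dots,K\}$ and a loss $L\in(-\infty,L_{\max})$. The indicator $S$ equals $1$ in the trial population and $0$ in the target population. Applying a policy $p_\pi(a|x)$ in the two populations gives the laws

$$
P:\ p(x,u|S{=}1)\,p_\pi(a|x)\,p(l|x,u,a),\qquad Q:\ p(x,u|S{=}0)\,p_\pi(a|x)\,p(l|x,u,a).
$$

An *instance* is a choice of the two population distributions and the loss distribution such that $r(X,U)=dQ/dP$ exists. We write $F(\ell)=Q\{L\le\ell\}$.

We observe $m$ independent trial participants $(X_i,A_i,L_i)$, whose actions follow a known randomization $p(a|x)$. We assume $p_\pi(a|x)\le\kappa\,p(a|x)$ for a known constant $\kappa$. Independently, we observe the covariates of $n$ independent target individuals. We also have a *score*

$$
s(x)=\widehat p(S=0|x)/\widehat p(S=1|x),
$$

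fitted on separate data and treated as fixed. Consider the condition

$$
\varphi(s(X))\ \le\ r(X,U)\ \le\ \Gamma^2\,\varphi(s(X))\qquad P\text{-a.s.}\tag{1}
$$

By Bayes' rule, $r$ is the true selection odds times $c=p(S=1)/p(S=0)$. The assumption of Ek and Zachariah is therefore (1) with $\varphi(s)=cs/\Gamma$. Their limit does not use $c$, and we treat $c$ as unknown.

We call an instance *calibrated up to $\Gamma$* if (1) holds with $\varphi(s)$ proportional to $s$. We call it *ranked up to $\Gamma$* if (1) holds with some nondecreasing $\varphi\ge0$. In the second case $\varphi$ is unknown and may be discontinuous or unbounded.

A *rule* $\ell'\le L_{\max}$ is a measurable, possibly randomized, function of the data. It is externally valid at level $\alpha$ if a new target loss $L_{n+1}\sim F$ satisfies

$$
\mathbb P\{L_{n+1}\le\ell'\}\ge1-\alpha.\tag{2}
$$

We aim for a stronger guarantee. If the losses of the $n$ target individuals were observed, we could report the $h$th smallest. A rule has the *order-$h$ certificate* if it is stochastically at least as large as that order statistic:

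$$
\boxed{\ \mathbb P\{\ell'\le b\}\ \le\ \mathbb P\{\mathrm{Bin}(n,F(b))\ge h\}\quad\text{for all }b<L_{\max}.\ }\tag{3}
$$

The classical guarantees for order statistics (Wilks, 1941) then transfer to $\ell'$. In particular, (2) holds with $1-\alpha=h/(n+1)$, and the realized coverage $F(\ell')$ is stochastically at least $\mathrm{Beta}(h,n+1-h)$.

A limit is *informative* if it is below $L_{\max}$. As in Ek and Zachariah, the informativeness of a curve $\ell_\alpha$ is $1-\inf\{\alpha:\ell_\alpha<L_{\max}\}$, and its miscoverage gap is $\alpha-\mathbb P\{L_{n+1}>\ell_\alpha\}$.

## 3 Background Literature

Weighted conformal prediction gives finite-sample coverage when the density ratio is known (Tibshirani et al., 2019), or lies between known bounds (Jin et al., 2023). Park et al. (2022) obtain tolerance guarantees by rejection sampling, taking each weight at the least favorable end of an interval. Our thinning step uses their device. With estimated weights, the standard coverage bound loses a term proportional to their $L^1$ error (Lei and Candès, 2021). Later work covers finitely many groups (Bhattacharyya and Barber, 2024), clipped weights (Wang and Goel, 2026) and asymptotics under parametric ratio models (Pournaderi, 2026). For a completely unknown shift, useful finite-sample guarantees are in general impossible (Qiu et al., 2023).

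The assumption that the true ratio is a nondecreasing function of a fitted one is due to Gui et al. (2024). They use it to shrink an ambiguity set and then estimate the worst-case risk over that set. We instead use the target covariates to adapt to the actual target population, with no error term in the guarantee. Hore et al. (2025) combine monotonicity with ordered pairs to obtain finite-sample tests of conditional independence. Their pairs are chosen without looking at the variable that is swapped within pairs, whereas ours depend on population membership.

Matching on a score goes back to Rosenbaum and Rubin (1983). Exact inference after matching is difficult because the matches are inexact (Guo and Rothenhäusler, 2023) and depend on the group labels (Pimentel and Huang, 2024). See Jin (2026) for recent large-sample theory. Theorem 4.1 accommodates both difficulties.

Our matching is the bracketing rule used for symmetric chain decompositions (Greene and Kleitman, 1976), and the injection in Lemma A.2 comes from that theory. It can also be read as a queue. Lemma A.3 was suggested by the theorem of Burke (1956) that a stationary M/M/1 queue has Poisson departures. To our knowledge, that weighted inequality, the resulting certificate and the lower bounds are new.

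## 4 Method

### 4.1 Inferring limits by one-sided matching

Sort the $m+n$ individuals by increasing score, breaking ties with independent uniform variables. For each participant, draw $\xi_i$ uniformly on $(0,1)$ and set

$$
v_i=\frac{p_\pi(A_i|X_i)}{\kappa\,p(A_i|X_i)}\in[0,1].
$$

The ordering and the $\xi_i$ are drawn once and used for every candidate limit.

> **Algorithm 1.** The count $C(\ell)$ for a candidate limit $\ell$
>
> 1. Declare participant $i$ *eligible* if either $L_i>\ell$ and $\xi_i\le v_i$, or $L_i\le\ell$ and $\xi_i\le v_i/\Gamma^2$.
> 2. Scan the target individuals and eligible participants in sorted order, starting with an empty queue.
> 3. A target individual joins the queue. A participant who finds the queue nonempty is *matched* and removes one individual from it.
> 4. Return the number $C(\ell)$ of matched participants with $L_i\le\ell$.

The count is a nondecreasing, right-continuous step function that jumps only at observed losses (Section A.1). Define

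$$
\widehat\ell_h=\min\{\ell<L_{\max}:C(\ell)\ge h\},\qquad \ell^\Gamma_\alpha=\widehat\ell_{\lceil(n+1)(1-\alpha)\rceil},\tag{4}
$$

where the minimum of the empty set is $L_{\max}$.

**Theorem 4.1.** *Suppose the instance is ranked up to $\Gamma$. For any $m,n\ge1$, an extension of the probability space carries i.i.d. losses $\widetilde L_1,\dots,\widetilde L_n\sim F$ whose order statistics satisfy, almost surely,*

$$
\widehat\ell_h\ \ge\ \widetilde L_{(h)}\qquad\text{for all }h=1,\dots,n.
$$

*Hence $\widehat\ell_h$ has the certificate (3), and $\ell_\alpha^\Gamma$ satisfies (2) for every $\alpha\in(0,1)$.*

The direction of the matching explains the result. Each target individual is replaced by someone from a region where, after allowing for $\Gamma$, the target is at least as heavily represented relative to the trial. No region is then overrepresented. The shortfall appears as unmatched individuals, and (4) assigns them the loss $L_{\max}$.

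*Remark 1:* The domination is joint in $h$, so simultaneous guarantees also transfer. Indeed $C(\ell)/n$ lies below the empirical distribution function of the $\widetilde L_j$. By the inequality of Massart (1990), with probability at least $1-\delta$ we have $F(\ell)\ge C(\ell)/n-\sqrt{\log(2/\delta)/(2n)}$ for all $\ell$.

### 4.2 Informativeness and tightness

Let $D$ be the final queue length when only the participants with $\xi_i\le v_i/\Gamma^2$ are eligible. For $\ell\ge\max_iL_i$ we have $C(\ell)=n-D$. Therefore

$$
\widehat\ell_h<L_{\max}\iff h\le n-D,\tag{5}
$$

and the informativeness of the curve is $(n-D)/(n+1)$.

Let $\bar r(s)=\mathbb E_P[r\mid s(X)=s]$ be the density ratio of the score. Up to a constant, this is the curve that a reliability diagram estimates. Also put

$$
F_P(\ell|s)=P\{L\le\ell\mid s(X)=s\},\qquad g(u)=\frac{u}{u+\Gamma^2(1-u)}.
$$

**Theorem 4.2.** *Suppose the instance is ranked up to $\Gamma$ and $\bar r\le B$. Let $\rho=\kappa\Gamma^2Bn/m$.*

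*(a) For every integer $j\ge1$, $\mathbb P\{D\ge j\}\le\rho^j$.*

*(b) If $\Gamma=1$, $F$ is continuous and $\rho\le1/2$, then the miscoverage gap of $\ell^\Gamma_\alpha$ lies in $[0,5/(n+1)]$ for every $\alpha\in(0,1)$.*

*(c) If $m\to\infty$ and $\rho$ tends to a limit in $(0,1)$, then for each $\ell$,*

$$
C(\ell)/n\ \to\ \mathbb E_Q\big[g\big(F_P(\ell|s(X))\big)\big]\quad\text{in probability}.\tag{6}
$$

Taking $n=\lfloor m/(2\kappa B)\rfloor\ge1$ in part (b) gives a gap of at most $10\kappa B/m$, although $\varphi$ is never estimated.

Part (c) allows a comparison with Ek and Zachariah in the case most favorable to reweighting, $\bar r(s)\propto s$. By the law of large numbers, their proxy distribution function then converges to $g(\mathbb E_Q[F_P(\ell|s(X))])$. Since $g$ is convex, (6) is at least as large, which means lower limits. It is strictly larger if $\Gamma>1$ and $F_P(\ell|s(X))$ is not $Q$-a.s. constant.

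*Remark 2:* If target covariates are plentiful, $n$ is the size of a subsample. It may be chosen using the data on which the score was fitted. Validity does not depend on this choice or on $B$.

### 4.3 Lower bounds

In this subsection the policy is deterministic, $p(a|x)=1/K$ and $\kappa=K$. The first bound shows that the unmatched individuals in (5) are an unavoidable cost of the certificate.

**Theorem 4.3.** *Let $\Gamma=1$ and $1\le h\le n$. Suppose a rule $\ell'$ has the order-$h$ certificate at every instance ranked up to $1$. Then at every such instance in which $s(X)$ has no atoms under $P$, almost surely*

$$
\widehat\ell_h=L_{\max}\ \Longrightarrow\ \ell'=L_{\max}.
$$

We next ask what calibration could add. Fix a reference instance in which the model is exact, $r\propto s(X)$. Let $\mathcal O$ be the class of instances that are *calibrated* up to $\Gamma$ and have the same trial and target distributions of $X$ as the reference. A rule designed for $\mathcal O$ may use both of these distributions. Define

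$$
B=\operatorname{ess\,sup}_P r\in[1,\infty],\qquad
\alpha^*=\sup\Big\{\mathbb E_Q[e(X)]:\ 0\le e\le1,\ \mathbb E_P[e(X)]\le\frac{K\Gamma^2}{m}\Big\}.
$$

**Theorem 4.4.** *The following hold for every $\Gamma\ge1$, with probabilities computed at the reference instance.*

*(a) Let $m\to\infty$ and $n/m\to\lambda\in(0,\infty)$. If $K\Gamma^2B\lambda<1$, then $\widehat\ell_h$ is informative for all but $O_{\mathbb P}(1)$ of the orders $h\le n$. If $K\Gamma^2B\lambda>1$, there is an $\eta>0$ such that any sequence of rules with a certificate of order $h\ge(1-\eta)n$ throughout $\mathcal O$ has $\mathbb P\{\ell'<L_{\max}\}\to0$.*

*(b) For any $m$, $n$ and $\alpha\in(0,1)$, a rule that satisfies (2) throughout $\mathcal O$ has*

$$
\mathbb P\{\ell'<L_{\max}\}\le3\sqrt{\alpha/\alpha^*}.
$$

*Matching with $n=\lceil1/\alpha\rceil-1$ has $\mathbb P\{\ell^\Gamma_\alpha<L_{\max}\}\ge1-2\alpha^*/\alpha$.*

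Part (a) identifies $m/(K\Gamma^2B)$, including its constant, as the number of target losses for which the trial can stand in. This number is the same under calibration as under ranking.

Part (b) concerns the original guarantee (2) and needs no bound on $r$. To be informative with probability at least $1/2$, any valid rule needs $\alpha\ge\alpha^*/36$. For matching, $\alpha\ge4\alpha^*$ suffices.

## 5 Analytical Examples

### 5.1 Errors that only affect calibration

Let $X\sim\mathcal N(0,I)$ in the trial and $X\sim\mathcal N(\mu,I)$ in the target, with $\mu\neq0$ and no hidden selection. Suppose the logistic model has the right direction, $s(x)\propto\exp(t\mu^\top x)$ with $t>0$. For $t\ne1$ the instance is not calibrated up to any finite $\Gamma$. It is ranked up to $1$, and the curve (4) is the same for every $t>0$. In the setting of Theorem 4.4, the Neyman–Pearson lemma gives

$$
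\alpha^*=\Phi\big(\Phi^{-1}(K\Gamma^2/m)+\|\mu\|\big)\qquad(m>K\Gamma^2).
$$

Bounded calibration errors are costly too. Suppose the populations coincide, the loss is continuous and independent of $X$, and the score takes the two values $1/2$ and $2$. Calibration requires $\Gamma\ge2$. At $\Gamma=2$, the limiting proxy $g(F)$ reaches $0.9$ only at $F=36/37$, so the 90% limit is the 97.3rd percentile. Matching is valid with $\Gamma=1$, and by Theorem 4.2(b) its coverage can be made $0.9+O(1/m)$.

### 5.2 The role of unmatched individuals

We do not rely on Theorem 4.1 of Ek and Zachariah, because it does not hold as stated. Its proof bounds the weight of a target individual by a quantile of the trial weights, and these are not exchangeable.

For a counterexample, let $L=X\in\{0,1\}$ and $L_{\max}=2$, with $P\{X=1\}=\epsilon$ and $Q\{X=1\}=1-\epsilon$. Take an exact model, $\Gamma=1$, a policy equal to the trial randomization, and $200$ participants split equally. With probability $(1-\epsilon)^{200}$, all participants have $X=0$ and the same weight. Choose $\alpha=0.1$ and their auxiliary level $\beta=0.02$. Their proxy distribution function at $0$ is then $100/101>0.9/0.98$, so their limit is $0$. Its miscoverage is at least $(1-\epsilon)^{201}$, which tends to $1$ as $\epsilon\to0$.

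On the same event, Algorithm 1 leaves every target individual with $X=1$ unmatched and assigns it the loss $L_{\max}$.

## 6 Discussion

The parameter $\Gamma$ need only cover the part of the model error that no nondecreasing transformation can remove. The target covariates handle the remainder, and they do so without a coverage penalty. In the settings of Section 4.3, calibration would not increase the number of target losses that a trial can replace, and it would lower the smallest informative level by at most a universal factor.

Two questions remain open. One is whether any method is most informative data set by data set when $\Gamma>1$. The other is whether participants can be reused, to reduce variance, while keeping exact validity under ranking alone.

## 7 Broader Impact and Limitations

Condition (1) remains an assumption. An increasing reliability diagram does not verify it, since $\Gamma$ must also cover variation of the true odds among individuals with equal scores. The method requires independent samples and is randomized, so its seed should be fixed before the analysis.

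Our lower bounds concern informativeness, not the height of an informative limit. When the model is exact, weighted quantiles have fluctuations governed by the second moment of $r$ (Pournaderi, 2026) and can be more precise than matching. For $\Gamma>1$, Theorem 4.4 also uses the convention that $c$ is unknown.

# Supplementary Material

## A Proofs

### A.1 Properties of the scan

Number the scanned individuals $1,\dots,N$ in sorted order, and let $T\subseteq[N]$ be the positions of the target individuals. The queue lengths are

$$
q_0=0,\qquad q_i=\begin{cases}q_{i-1}+1,&i\in T,\\ \max(q_{i-1}-1,0),&i\notin T.\end{cases}
$$

The matched positions are $M(T)=\{i\notin T:q_{i-1}\ge1\}$, so $q_N=|T|-|M(T)|$.

For a set $E$ of participants, let $C_E(\ell)$ be the number of matched participants with loss at most $\ell$ when exactly those in $E$ are eligible.

**Lemma A.1.** *Removing a participant $i$ from $E$ never shortens the queue at any point. It does not increase $C_E(\ell)$ if $L_i\le\ell$, and it does not decrease $C_E(\ell)$ if $L_i>\ell$.*

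*Proof.* If $i$ was unmatched, nothing changes. Otherwise the new queue is longer by one from $i$ until the next previously unmatched participant, if there is one. That participant becomes matched, and the two queues agree afterwards. So the matched set loses $i$ and gains at most one participant. ∎

Let $E_\ell$ be the eligible set in Algorithm 1. For $\ell_1<\ell_2$, the set $E_{\ell_2}$ is obtained from $E_{\ell_1}$ by removing participants with losses in $(\ell_1,\ell_2]$. Hence

$$
C(\ell_1)\le C_{E_{\ell_2}}(\ell_1)\le C(\ell_2).
$$

Moreover $C$ depends on $\ell$ only through the indicators $\mathbb 1\{L_i\le\ell\}$. This proves the properties stated before (4).

**Lemma A.2.** *For $T\subseteq[N]$ with $q_N\ge1$, let $j=1+\max\{i:q_i=0\}$ and $T^-=T\setminus\{j\}$. Then $j\in T$, every position after $j$ lies in $T\cup M(T)$, and*

$$
M(T^-)=M(T),\qquad q_N(T^-)=q_N(T)-1.
$$

*The map $T\mapsto T^-$ is injective.*

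*Proof.* We have $q_{j-1}=0$ and $q_i\ge1$ for all $i\ge j$. Thus $j\in T$. Also, every $i>j$ outside $T$ has $q_{i-1}\ge2$ and is matched.

In the scan for $T^-$, nothing changes before $j$, and position $j$ is an unmatched participant. By induction, the queue at each $i\ge j$ has length $q_i-1$. Every participant after $j$ therefore still finds it nonempty, which gives both identities.

Finally, $j$ is the largest position outside $T^-\cup M(T^-)$. So $T$ can be recovered from $T^-$. ∎

The next lemma is the central step. Write $w^T=\prod_{i\in T}w_i$.

**Lemma A.3.** *Let $0\le w_1\le\dots\le w_N$, and let $f$ be a real function on subsets of $[N]$ that is nondecreasing under inclusion. For every $n\ge0$,*

$$
\sum_{|T|=n}w^Tf(M(T))\ \le\ \sum_{|T|=n}w^Tf(T).\tag{7}
$$

*Proof.* We use induction on $N$. The cases $N=0$ and $n=0$ are immediate.

In the sums below, $T$ ranges over subsets of $[N-1]$, and $M(T)$ refers to the scan of $[N-1]$. Define

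$$
f_0(T)=f(T),\qquad f_1(T)=f(T\cup\{N\}),\qquad d=f_1-f_0\ge0.
$$

Position $N$ is matched exactly when it holds a participant and $q_{N-1}\ge1$. The left side of (7) therefore equals

$$
\sum_{|T|=n}w^Tf_0(M(T))\ +\sum_{\substack{|T|=n\\ q_{N-1}(T)\ge1}}w^Td(M(T))\ +\ w_N\sum_{|T|=n-1}w^Tf_0(M(T)).
$$

Apply Lemma A.2 on $[N-1]$ to the middle sum. The map $T\mapsto T^-$ is injective and preserves $M$. Since the weights are ordered, $w^T\le w_Nw^{T^-}$. As $d\ge0$, the middle sum is at most

$$
w_N\sum_{|T|=n-1}w^Td(M(T)).
$$

The whole expression is thus at most

$$
\sum_{|T|=n}w^Tf_0(M(T))+w_N\sum_{|T|=n-1}w^Tf_1(M(T)).
$$

Both $f_0$ and $f_1$ are nondecreasing. By the induction hypothesis, replacing $M(T)$ by $T$ does not decrease either sum. The result is the right side of (7). ∎

### A.2 Proof of Theorem 4.1

*Step 1: an ideal thinning.* Put $\gamma=r/\varphi(s)$, with $\gamma=1$ where $\varphi(s)=0$. By (1), $r=\gamma\varphi(s)$ and $1\le\gamma\le\Gamma^2$ almost surely. Consider the unobservable set

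$$
E^*=\{i:\xi_i\le v_i\gamma_i/\Gamma^2\}.
$$

Participants in $E_\ell\setminus E^*$ have loss above $\ell$. Participants in $E^*\setminus E_\ell$ have loss at most $\ell$. Lemma A.1 therefore gives

$$
C(\ell)\le C_{E_\ell\cap E^*}(\ell)\le C_{E^*}(\ell)\qquad\text{for all }\ell.\tag{8}
$$

*Step 2: the law of the target positions.* Condition on $E^*$. The records $(X,U,A,L)$ of its members are i.i.d. with law $dP^*=\gamma\,dP/\mathbb E_P[\gamma]$. Complete each target covariate to an independent record with law $Q$. The ratio

$$
w=dQ/dP^*=\mathbb E_P[\gamma]\,\varphi(s)
$$

is nondecreasing in the score.

Pool the $N=|E^*|+n$ records, together with their tie-breaking variables, and let $\mathbf Z$ be the sorted list. If all records had law $P^*$, the set $T$ would be a uniform $n$-subset independent of $\mathbf Z$. The true law has density $w^T$ relative to that law. Hence

$$
\mathbb P\{T=T_0\mid\mathbf Z\}\ \propto\ w^{T_0},\qquad |T_0|=n,
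$$

where $w_1\le\dots\le w_N$.

*Step 3: completing the matched sample.* We use the finite form of the theorem of Strassen (1965). If two laws $\mu,\nu$ on a finite partially ordered set satisfy $\int f\,d\mu\le\int f\,d\nu$ for every nondecreasing $f$, then they have a coupling in which the first variable is below the second.

By Lemma A.3, this applies to the laws of $M(T)$ and $T$ given $\mathbf Z$. The admissible couplings form a compact polytope, and choosing its lexicographically smallest point makes the choice measurable in $\mathbf Z$. Draw $\widetilde T$ from this coupling, conditionally on its first coordinate being $M(T)$. Then

$$
M(T)\subseteq\widetilde T,\qquad(\mathbf Z,\widetilde T)\overset{d}{=}(\mathbf Z,T).
$$

Let $\widetilde L_1,\dots,\widetilde L_n$ be the losses at the positions in $\widetilde T$, in uniformly random order. They are i.i.d. with law $F$, and they include the losses of all participants matched under $E^*$. With (8), this gives

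$$
C(\ell)\le\#\{j:\widetilde L_j\le\ell\}\qquad\text{for all }\ell.
$$

Thus $\widehat\ell_h\ge\widetilde L_{(h)}$ for every $h\le n$, which implies (3).

Take $L_{n+1}\sim F$ independent of everything above. Exchangeability gives $\mathbb P\{L_{n+1}\le\widetilde L_{(h)}\}\ge h/(n+1)$. Since also $\widehat\ell_{n+1}=L_{\max}$, the curve satisfies (2) at every level. ∎

### A.3 Proof of Theorem 4.2

Run the scan with the participants for which $\xi_i\le v_i/\Gamma^2$. For $t\le\infty$, let $D_t$ be the queue length after all scores at most $t$ have been scanned. Thus $D_\infty=D$.

**Lemma A.4.** *For any $B>0$, any $t\le\infty$ and any integer $j\ge1$,*

$$
\mathbb P\{D_t\ge j,\ \text{and }\bar r\le B\text{ for all }n\text{ target individuals}\}\le(\kappa\Gamma^2Bn/m)^j.
$$

*Proof.* We may assume $j\le n$. Given its covariates, each participant is retained with probability $\theta=1/(\kappa\Gamma^2)$. So the number retained is $m'\sim\mathrm{Bin}(m,\theta)$, and their scores are i.i.d. from the trial score distribution.

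Condition on $m'$ and put $N=m'+n$. By the change of measure in Step 2 above, applied to the scores alone, the probability in question is

$$
\binom Nn^{-1}\,\mathbb E\Big[\sum_{T\in\mathcal T}\bar r^{\,T}\Big].
$$

Here the expectation is over $N$ sorted i.i.d. trial scores. If $k$ of them are at most $t$, then $\mathcal T$ consists of the $n$-subsets with $q_k(T)\ge j$ and $\bar r_i\le B$ for all $i\in T$.

Apply Lemma A.2 to $T\cap[k]$ a total of $j$ times, leaving the rest of $T$ unchanged. This maps $\mathcal T$ injectively into the $(n-j)$-subsets, and each deleted factor is at most $B$. Since $\mathbb E_P[\bar r]=1$, the sum of $\bar r^{\,T}$ over all $(n-j)$-subsets has expectation $\binom N{n-j}$. The conditional probability is therefore at most

$$
B^j\binom N{n-j}\Big/\binom Nn\ \le\ (Bn)^j\frac{m'!}{(m'+j)!}.
$$

The lemma now follows from

$$
\mathbb E\Big[\frac{m'!}{(m'+j)!}\Big]=\frac{m!}{(m+j)!\,\theta^j}\,\mathbb P\{\mathrm{Bin}(m+j,\theta)\ge j\}\le(m\theta)^{-j}.\qquad∎
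$$

*Part (a).* This is Lemma A.4 with $t=\infty$.

*Part (b).* When $\Gamma=1$, we have $E_\ell=E^*$ for all $\ell$. The matched losses are then $n-D$ of the $n$ losses $\widetilde L_j$. Put $V_j=F(\widetilde L_{(j)})$ for $j\le n$ and $V_j=1$ for $j>n$. For $h=\lceil(n+1)(1-\alpha)\rceil$,

$$
V_h\le F(\widehat\ell_h)\le V_{h+D}=V_h+\sum_{j\ge1}(V_{h+j}-V_{h+j-1})\,\mathbb 1\{D\ge j\}.
$$

Since $F$ is continuous, $V_1,\dots,V_n$ are uniform order statistics. Hence $\mathbb E[V_h]=h/(n+1)$, and each spacing has second moment at most $2/(n+1)^2$. The gap equals $\mathbb E[F(\widehat\ell_h)]-(1-\alpha)$ and is nonnegative. By Cauchy–Schwarz and part (a), it is at most

$$
\frac1{n+1}+\frac{\sqrt2}{n+1}\sum_{j\ge1}2^{-j/2}=\frac{3+\sqrt2}{n+1}<\frac5{n+1}.
$$

*Part (c).* Fix $\ell$. Let $M$ be the set of participants matched under $E_\ell$, and put $\psi(s)=g(F_P(\ell|s))$.

Condition on all scores, the tie-breaking variables and $E_\ell$. These determine $M$. By Bayes' rule, the eligible participants have $L_i\le\ell$ independently, with probabilities $\psi(s_i)$. So $C(\ell)$ has conditional mean $\sum_{i\in M}\psi(s_i)$ and conditional variance at most $n/4$. It remains to show that

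$$
\frac1n\sum_{i\in M}\psi(s_i)\to\mathbb E_Q[\psi(s(X))]\quad\text{in probability}.\tag{9}
$$

First replace $\psi$ by $\mathbb 1\{s\le t\}$, where $t\le\infty$. The sum is then the number of target scores at most $t$, minus the queue length at $t$. By Lemma A.1 this queue length is at most $D_t$, which is $O_{\mathbb P}(1)$ by Lemma A.4. The law of large numbers gives (9) for these indicators, and hence for every step function $\psi'$.

Step functions are dense in $L^1$ of the trial score distribution. Moreover,

$$
\mathbb E\Big[\frac1n\sum_{i\in M}|\psi-\psi'|(s_i)\Big]\le\frac mn\,\mathbb E_P|\psi-\psi'|,\qquad \mathbb E_Q|\psi-\psi'|\le B\,\mathbb E_P|\psi-\psi'|.
$$

Since $m/n$ is bounded, (9) follows. ∎

### A.4 Proof of Theorem 4.3

Write $\pi(x)$ for the action chosen by the policy, and call participant $i$ a *follower* if $A_i=\pi(X_i)$. Since $\Gamma=1$, the eligible participants are exactly the followers. Define

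$$
N_t=\#\{\text{target individuals with }s\le t\}+\#\{\text{followers with }s>t\}.
$$

Suppose $\widehat\ell_h=L_{\max}$. By (5), $n-D\le h-1$, so $D\ge1$. Take the position $j$ from Lemma A.2. The number of matched participants before $j$ equals the number of target individuals before $j$, and every follower after $j$ is matched. The scores are almost surely distinct. A rational $t$ just below the score at $j$ therefore has $N_t=n-D\le h-1$.

Suppose the theorem fails at some instance, with data law $\mathbb P_0$. By countable additivity, there are fixed $t$ and $b<L_{\max}$ for which

$$
\mathcal E=\{N_t\le h-1,\ \ell'\le b\}
$$

has $\mathbb P_0(\mathcal E)>0$. Also $u=Q\{s(X)>t\}>0$, since otherwise $N_t\ge n\ge h$ almost surely.

As $r$ depends only on $X$, we may integrate out $U$. Fix $b'\in(b,L_{\max})$. For $\theta\in(0,1)$, change the instance in two ways.

1. Multiply the target covariate distribution by $\theta$ on $\{s\le t\}$, and renormalize by $z_\theta=\theta(1-u)+u\in[u,1]$.
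2. When $s(x)>t$ and $a=\pi(x)$, draw the loss from its original distribution with probability $\theta$, and otherwise set it to $b'$.

The new density ratio is the old one times a positive nondecreasing function of $s$. So the new instance is ranked up to $1$. Its target loss distribution satisfies $F_\theta(b)\le\theta/z_\theta\le\theta/u$.

Each individual counted by $N_t$ has its likelihood multiplied by at least $\theta$, and every other individual by at least $1$. Applying the certificate at the new instance gives

$$
\theta^{h-1}\,\mathbb P_0(\mathcal E)\ \le\ \mathbb P_\theta\{\ell'\le b\}\ \le\ \mathbb P\{\mathrm{Bin}(n,F_\theta(b))\ge h\}\ \le\ \binom nh\Big(\frac\theta u\Big)^h.
$$

Letting $\theta\to0$ forces $\mathbb P_0(\mathcal E)=0$, a contradiction. ∎

### A.5 Proof of Theorem 4.4

Let $\mathbb P_0$ be the data law at the reference instance. Again $r$ depends only on $X$, and we integrate out the original $U$.

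*A perturbation that preserves both covariate distributions.* Fix a measurable function $e$ with values in $[0,1]$, a number $\varepsilon\in(0,1)$, and $b<b'<L_{\max}$. Put $d=1+(\Gamma^2-1)\varepsilon\in[1,\Gamma^2]$. Keep the trial distribution of $X$ and introduce a new hidden factor as follows.

| $U$ | Trial probability given $X$ | New density ratio |
|---|---|---|
| $0$ | $1-e(X)$ | $r(X)$ |
| $1$ | $(1-\varepsilon)e(X)$ | $r(X)/d$ |
| $2$ | $\varepsilon e(X)$ | $\Gamma^2r(X)/d$ |

Given $X$, the new ratio has mean $r(X)$, so the target distribution of $X$ is unchanged. Condition (1) holds with $\varphi=r/d\propto s$. Set $L=b'$ when $U=2$ and $A=\pi(X)$, and otherwise keep the reference loss distribution. The resulting instance belongs to $\mathcal O$.

Under this instance, the target probability of a loss above $b$ is at least

$$
y=\Gamma^2\varepsilon\,\mathbb E_Q[e(X)]/d.\tag{10}
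$$

Its data law $\mathbb P_1$ satisfies, for every event $\mathcal E$,

$$
\mathbb P_1(\mathcal E)\ \ge\ \mathbb E_0\Big[\mathbb 1_{\mathcal E}\prod_{\text{followers }i}\big(1-\varepsilon e(X_i)\big)\Big].\tag{11}
$$

*Part (a).* At the reference instance $\bar r=r$. The first claim therefore follows from (5) and Theorem 4.2(a).

For the second claim, choose $B'<B$ with $K\Gamma^2B'\lambda>1$. Let $H=\{x:r(x)>B'\}$, so that $P(H)>0$, and take $e=\mathbb 1_H$. The number $N_H$ of followers in $H$ satisfies, in probability,

$$
\frac{N_H}{n}\to\frac{P(H)}{K\lambda}<\Gamma^2B'P(H)\le\Gamma^2Q(H).
$$

Fix $\nu$ strictly between $P(H)/(K\lambda)$ and $\Gamma^2Q(H)$. As $\varepsilon\to0$, we have $y/\varepsilon\to\Gamma^2Q(H)$. We can thus fix $\varepsilon$ with

$$
\Delta=y+\nu\log(1-\varepsilon)>0.
$$

Then choose $\eta\in(0,1)$ so small that $y\eta-\eta\log\eta\le\Delta/2$. None of these choices depends on $b$.

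Let $h\ge(1-\eta)n$. The certificate at the perturbed instance and Markov's inequality give

$$
\mathbb P_1\{\ell'\le b\}\le\mathbb P\{\mathrm{Bin}(n,y)\le\eta n\}\le\eta^{-\eta n}(1-y+y\eta)^n\le e^{-n(y-\Delta/2)}.
$$

By (11),

$$
\mathbb P_0\{\ell'\le b,\ N_H\le\nu n\}\le(1-\varepsilon)^{-\nu n}e^{-n(y-\Delta/2)}=e^{-n\Delta/2}.
$$

Letting $b\uparrow L_{\max}$ yields

$$
\mathbb P_0\{\ell'<L_{\max}\}\le e^{-n\Delta/2}+\mathbb P_0\{N_H>\nu n\}\to0.
$$

*Part (b), arbitrary rules.* The bound is trivial if $\alpha\ge\alpha^*$. Otherwise put $\delta=\sqrt{\alpha/\alpha^*}<1$ and $\varepsilon=\delta/\Gamma^2$, so that $d\le1+\delta$. Let $e$ be feasible in the definition of $\alpha^*$, with $\mathbb E_Q[e]>0$.

The product in (11) is at least $1-\varepsilon\sum_{\text{followers}}e(X_i)$. Hence

$$
\mathbb P_1\{\ell'\le b\}\ge\mathbb P_0\{\ell'\le b\}-\varepsilon m\,\mathbb E_P[e]/K\ge\mathbb P_0\{\ell'\le b\}-\delta.
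$$

The new target loss is independent of the data, so (2) implies $y\,\mathbb P_1\{\ell'\le b\}\le\alpha$. With (10), this gives

$$
\mathbb P_0\{\ell'\le b\}\le\delta+\frac{(1+\delta)\,\alpha}{\delta\,\mathbb E_Q[e]}.
$$

Let $b\uparrow L_{\max}$ and let $\mathbb E_Q[e]$ approach $\alpha^*$. The right side tends to $2\delta+\delta^2\le3\delta$.

*Part (b), matching.* Put $\tau=K\Gamma^2/m$ and $H=\{r>\alpha^*/\tau\}$. If $P(H)>\tau$, then $e=\tau\mathbb 1_H/P(H)$ would be feasible with $\mathbb E_Q[e]>\alpha^*$, which is impossible. So $P(H)\le\tau$, and therefore $Q(H)\le\alpha^*$.

The probability that some target individual lies in $H$ is at most $n\alpha^*$. Lemma A.4, with $\alpha^*/\tau$ in place of $B$, bounds the probability that none does and $D\ge1$ by $n\alpha^*$. Since $n<1/\alpha$,

$$
\mathbb P_0\{D\ge1\}\le2n\alpha^*\le2\alpha^*/\alpha.
$$

Finally, $(n+1)\alpha\ge1$ gives $\lceil(n+1)(1-\alpha)\rceil\le n$. By (5), $\ell^\Gamma_\alpha$ is informative whenever $D=0$. ∎
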